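# Coreset size for quantum machine learning models can grow as the three-halves power of the model dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A coreset is a weighted subset of the training data that reproduces the empirical risk of every model to relative error $\epsilon$. Generalization bounds suggest that a model of dimension $d$ should need about $d$ examples. We show that this depends on the loss.

For sums of $p$-th powers of seminorms on $\mathbb R^d$, with $1\le p\le2$, the optimal worst-case size is $d^{(p+1)/2}/\epsilon^2$ up to logarithmic factors, provided $2^{-c\sqrt d}\le\epsilon\le1/24$. Such sums describe quantum kernel regression with worst-case noise on each training state. This answers a question of Jambulapati, Lee, Liu and Sidford in the negative.

We also study quantum neural networks that are trained on pairs of states and whose circuits lie in a compact connected group of dimension $d$. For trace distance and infidelity, $\widetilde O(d/\epsilon^2)$ examples suffice, where an additive error floor and the radius of the group enter polylogarithmically. For squared trace distance on mixed states, $\widetilde O(d^2/\epsilon^2)$ suffice, but one layer of $d$ rotations can require $d^{3/2-o(1)}/\epsilon^2$ when $1/d\le\epsilon\le1/12$. Near an exactly realizable target, the exponent is exactly $3/2$ among bounds polynomial in $1/\epsilon$. The upper bounds are existence results.

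## 1 Introduction

Training a quantum neural network (QNN) or a quantum kernel model requires state preparations and measurements for every example. Huang, Wang, Du and Yuan [1] proposed to reduce this cost by training on a coreset. They select the coreset by a $k$-center rule and bound the resulting generalization error in terms of its covering radius. Their analysis leaves open how small the coreset can be. A covering argument cannot settle this, since it may require exponentially many examples in the feature dimension.

There is a natural guess. The sample complexity of a quantum machine learning (QML) model is nearly linear in its number of trainable gates [2]. Least squares in dimension $d$ has coresets of size $O(d/\epsilon^2)$ [3], and sums of arbitrary norms have coresets of size $\widetilde O(d/\epsilon^2)$ [4]. One might expect the same for every loss built from a distance, including the squared trace distance used for quantum compiling in [1]. Even for linear models, this expectation contains an open question: Ref. [4] asks whether near-linear size holds for powers of norms without a smoothness assumption. This leads us to ask: *does the dimension of a model determine how far its training data can be pruned?*

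In this study, we show that the loss can change the answer by a polynomial factor. The table gives worst-case sizes, with logarithmic factors omitted.

| Model | Loss | Lower bound | Upper bound |
|---|---|---|---|
| QNN in a compact connected group of dimension $d$ | trace distance or infidelity | $d/\epsilon^2$ | $d/\epsilon^2$ |
| the same | squared trace distance, mixed states | $d^{3/2-o(1)}/\epsilon^2$ | $d^2/\epsilon^2$ |
| kernel model with $d$ features | $p$-th power of a seminorm, $1\le p\le2$ | $d^{(p+1)/2}/\epsilon^2$ | $d^{(p+1)/2}/\epsilon^2$ |

The QNN rows concern labels that are quantum states and allow a small additive error floor. The lower bounds hold for $1/d\le\epsilon\le1/24$. In the second row we also determine the exponent near an exactly realizable target, where it is $3/2$. Over the whole group, a gap between $3/2$ and $2$ remains.

The first row gives the kind of advantage sought in [1]. A coreset of size $\widetilde O(d)$ inherits the $\widetilde O(d/N)$ generalization rate of all $N$ examples, while a random subset can need nearly $N$ examples to do so.

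## 2 Related works

The relevant literature falls into three groups, which we discuss in turn.

**Data selection for QML models.** Harrow [5] used coresets to fit large classical datasets onto small quantum computers. Ref. [1] brought them to QNNs and quantum kernels, and Ref. [6] studies information-based selection numerically. Haug and Kim [7] relate the amount of training data to the quantum Fisher information and the dynamical Lie algebra. Our bounds concern the whole loss landscape for arbitrary data.

**Sparsifying sums of norms.** The closest work is that of Jambulapati, Lee, Liu and Sidford [4]. For $1\le p\le2$, they obtain size $\widetilde O(d/\epsilon^2)$ when the total norm is $p$-uniformly smooth with bounded constant, which is automatic for $p=1$. For arbitrary seminorms they obtain $\widetilde O(d^{2-1/p}/\epsilon^2)$, and they ask whether smoothness can be dropped from the first result. We show that it cannot for any $p\in(1,2]$. Their general exponent is optimal at $p=2$, and we improve it to the optimal one for $1<p<2$.

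Other positive results cover $\ell_1$ subspaces [8, 9] and certain block norms [10]. Hadamard matrices and nearly orthogonal vectors appear in earlier sketching lower bounds [11]. Our additional factor comes from making many hard instances share coordinates along the lines of a finite plane. The quantum version uses standard local decoding of Reed–Muller codes [12]. Locally decodable codes were previously applied to normed spaces in [13].

**Sparsification over groups.** Near-linear or linear sparsifiers are known for linear codes and abelian Cayley graphs [14, 15]. Counting products of group elements is used in [16], and an entropy argument for sparsification in [17]. Our upper bounds draw on these ideas, on repeated halving [8], on fat-shattering estimates [18, 19], and on Ball's inequality for random walks in Hilbert space [20]. The step we add is a bound on how many disjoint sets of examples a group of models can shatter.

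## 3 Preliminaries

In this section, we define coresets and then describe the two model classes. Throughout, $c,C>0$ denote absolute constants that may change from line to line. A subscript indicates dependence on a parameter.

### 3.1 Coresets in machine learning

Let $\ell_1,\dots,\ell_N$ be the nonnegative losses of the training examples, viewed as functions of the model. The empirical risk and the risk with weights $w_i\ge0$ are

$$
R_e=\frac1N\sum_i\ell_i,\qquad R_w=\sum_iw_i\ell_i .
$$

For i.i.d. data, $R$ denotes the true risk.

**Definition 1 (Coreset).** The weights $w$ form an *$(\epsilon,\tau)$-coreset* if

$$
|R_w-R_e|\le\epsilon(R_e+\tau)
$$

for every model. Its *size* is the number of nonzero weights. An *$\epsilon$-coreset* is an $(\epsilon,0)$-coreset.

### 3.2 Quantum neural networks

We consider QNNs whose circuits lie in a compact connected group $G\subseteq U(2^n)$. Let $\mathfrak g$ be its real space of Hermitian generators and let $d=\dim\mathfrak g\ge1$. Choose $K\ge1$ such that every element of $G$ equals $e^{-iH}$ for some $H\in\mathfrak g$ with $\|H\|\le K$. Since $H\mapsto e^{-iH}$ is $1$-Lipschitz, $G$ has an $\eta$-net in operator norm of size at most

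$$
(3K/\eta)^d,\qquad 0<\eta\le1. \tag{1}
$$

For the group of all unitaries commuting with a given symmetry, one may take $K=\pi$. For the *rotation layer*

$$
V(\theta)=\exp\Big(-i\sum_{u=1}^d\theta_uZ_u\Big), \tag{2}
$$

one may take $K=\pi d$.

An example is a pair $(\rho_i,\sigma_i)$ of possibly mixed states. We compare $V\rho_iV^\dagger$ with $\sigma_i$ using

$$
T(\rho,\sigma)=\tfrac12\|\rho-\sigma\|_1,\qquad
P(\rho,\sigma)=\sqrt{1-\|\sqrt\rho\sqrt\sigma\|_1^2}.
$$

Both are unitarily invariant metrics, $T\le P\le1$, and they agree on pure states [21]. Purification gives $P(V\rho V^\dagger,V'\rho V'^\dagger)\le\|V-V'\|$. Our three losses are the trace distance $T$, the infidelity $P^2$, and the squared trace distance $T^2$.

### 3.3 Quantum kernels

Given observables $O_1,\dots,O_d$, the kernel $\sum_u\operatorname{tr}(O_u\rho)\operatorname{tr}(O_u\rho')$ defines the models

$$
f_x(\rho)=\sum_ux_u\operatorname{tr}(O_u\rho),\qquad x\in\mathbb R^d .
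$$

Suppose that example $i$ has a real label $y_i$, and its state is only known to lie in a set $\mathcal U_i$. The *robust regression loss* is

$$
\ell_i(x)=\sup_{\rho\in\mathcal U_i}|f_x(\rho)-y_i|^p. \tag{3}
$$

This is the $p$-th power of a seminorm on $\mathbb R^{d+1}$, evaluated at $(x,1)$.

Conversely, after a common rescaling, any seminorms $\nu_1,\dots,\nu_N$ on $\mathbb R^d$ have the form $\nu_i(x)=\sup_{a\in A_i}|\langle a,x\rangle|$ with $A_i\subseteq[-1,1]^d$. Take $O_u=Z_u$, $y_i=0$ and $\mathcal U_i=\{\bigotimes_u(I+a_uZ)/2:a\in A_i\}$. Then (3) equals $\nu_i(x)^p$. It therefore suffices to study sums of powers of seminorms.

## 4 Coreset selection for QML models

One selection procedure proves all our upper bounds. It protects sets of examples whose losses can vary independently, and deletes at least half of the other examples.

**Definition 2 (Shattering).** A class $\mathcal F\subseteq\mathbb R^m$ *$\gamma$-shatters* $J\subseteq[m]$ if there are thresholds $(z_i)_{i\in J}$ with the following property. For each $\xi\in\{0,1\}^J$, some $b\in\mathcal F$ satisfies $b_i\ge z_i+\gamma$ whenever $\xi_i=1$, and $b_i\le z_i-\gamma$ whenever $\xi_i=0$.

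For weights $w$ and a loss level $s>0$, we apply this definition to

$$
\mathcal F_s=\Big\{\big(\sqrt{w_i\ell_i(g)/s}\,\big)_{i\in\operatorname{supp}w}\;:\;R_w(g)\le s\Big\}, \tag{4}
$$

where $g$ ranges over models.

> **Algorithm 1: Coreset selection by protected halving.**
>
> **Input:** losses $\ell_1,\dots,\ell_N$ and a target size $m_*$.
>
> 1. Set $w_i=1/N$ for all $i$.
> 2. While more than $m_*$ weights are nonzero:
>    - For each dyadic loss level $s$, protect the examples specified by Lemma 1 for $\mathcal F_s$. At most half of the remaining examples are protected in total.
>    - Choose signs $\chi_i=\pm1$ on the unprotected examples, at least half of them negative, so that $\sum_i\chi_iw_i\ell_i$ is uniformly small relative to $R_w+\tau$.
>    - Replace each unprotected weight $w_i$ by $(1+\chi_i)w_i$.
> 3. Return $w$.

Appendix A.1 supplies the parameters and shows that the signs exist. We do not claim that the procedure runs in polynomial time.

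## 5 Size and generalization ability of coresets for QML models

For QNNs, $\widetilde O$ hides a fixed power of $\log(2dK/(\epsilon\tau))$. In Theorems 3 and 4 it hides a fixed power of $\log(2d/\epsilon)$. We first give the upper bounds for QNNs.

**Theorem 1 (Coresets for QNNs).** *Let $G$ be as in Section 3.2 and let $\epsilon,\tau\in(0,1/2]$. Every dataset of state pairs has an $(\epsilon,\tau)$-coreset over $G$ of size*

- *$\widetilde O(d/\epsilon^2)$ for trace distance or infidelity;*
- *$\widetilde O(d^2/\epsilon^2)$ for squared trace distance.*

The labels are arbitrary, and the bounds do not depend on $N$ or on the circuit depth. On pure states, the first bound also covers squared trace distance. On mixed states it fails for that loss.

**Theorem 2 (Lower bounds for QNNs).** *Fix $\zeta>0$ and let $d$ be sufficiently large. Let $1/d\le\epsilon\le1/12$ and $0\le\tau\le1/d$. For the rotation layer (2), there are datasets with $\sigma_i=\rho_i$ having the following properties.*

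1. *For a dataset of pure states on $d$ qubits and each of the three losses, every $(\epsilon,\tau)$-coreset has size at least $cd/(\epsilon^2\log(1/\epsilon))$.*
2. *For a dataset of mixed states on $d+O(\log d)$ qubits and the squared trace distance, every $(\epsilon,\tau)$-coreset has size at least $d^{3/2-\zeta}/\epsilon^2$.*

Take $\tau=1/d$. The second dataset then has a coreset of near-linear size for $T$ and for $P^2$, but not for $T^2$, although all three losses have the same zero set.

We next turn to kernel models, where the upper and lower bounds match.

**Theorem 3 (Optimal coresets for powers of seminorms).** *Let $1\le p\le2$.*

1. *For any seminorms $\nu_i$ on $\mathbb R^d$ and $0<\epsilon\le1/2$, the losses $\nu_i^p$ have an $\epsilon$-coreset of size $\widetilde O(d^{(p+1)/2}/\epsilon^2)$.*
2. *For sufficiently large $d$ and $2^{-c\sqrt d}\le\epsilon\le1/24$, there are seminorms on $\mathbb R^d$ for which every such coreset has size at least*

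$$
\frac{c\,d^{(p+1)/2}}{\epsilon^2\log(1/\epsilon)} .
$$

*The same bounds hold for robust kernel regression (3) with $d$ features.*

Near a model that fits the data exactly, trace distance is approximately a seminorm of the generator. This identifies the exponent for the final stage of QNN training.

**Theorem 4 (Squared trace distance near the target).**

1. *Suppose $\sigma_i=U\rho_iU^\dagger$ for some $U\in G$, and let $0<\epsilon\le1/2$. Over the models $Ue^{-iH}$ with $H\in\mathfrak g$ and $\|H\|\le\epsilon/20$, the squared trace distance has an $\epsilon$-coreset of size $\widetilde O(d^{3/2}/\epsilon^2)$.*
2. *Fix $\zeta>0$. For sufficiently large $d$, the rotation layer has such a dataset on at most $2d$ qubits, with $U=I$, for which every $d^{-\zeta}$-coreset over any neighborhood of $U$ has size at least $c_\zeta d^{3/2}$.*

Since $\zeta$ is arbitrary, no bound of the form $d^a\operatorname{poly}(1/\epsilon)$ with $a<3/2$ is possible, even locally.

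Finally, relative error lets a coreset inherit the generalization rate of the full sample.

**Corollary 1 (Generalization of QNNs on a coreset).** *Use trace distance or infidelity, and draw $N\ge2$ examples i.i.d. Let $w$ be the coreset of Theorem 1 with $\epsilon=1/2$ and $\tau=1/N$, which has size $\widetilde O(d)$. With probability at least $1-\delta$, every $V\in G$ satisfies*

$$
R(V)\le4R_w(V)+C\,\frac{d\log(3KN)+\log(1/\delta)}N .
$$

*In contrast, for the rotation layer, any $k\ge d$, and any learner given a uniformly random subset of $k$ examples, some exactly realizable distribution forces expected risk at least $d/(8k)$.*

## 6 Hard instances

We explain here where the exponent $3/2$ comes from. The full constructions are in Appendix A.2.

### 6.1 Seminorms on a finite plane

Identify the $d=q^2$ coordinates with the points of an affine plane. On each line, place $\Theta(q)$ seminorms that read the message bits of an error-correcting code. On a $\pm1$ codeword, each seminorm equals $q$ or $q/2$, according to its bit. A coreset for this line alone must keep a constant fraction of them.

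Now write a codeword on one line and zeros elsewhere. That line contributes $\Theta(q^3)$ to the sum of squares. Any other line sees at most one nonzero coordinate, so all other lines together contribute $O(q^3)$. Their contribution does not depend on the codeword.

Each line therefore remains hard in the presence of the others. There are about $q^2$ lines, so $\Omega(q^3)=\Omega(d^{3/2})$ terms must be kept. Without the square, the same calculation allows only $O(q)$ lines.

### 6.2 Mixed states from local decoding

The seminorms above take a maximum over codewords. The trace distance between mixtures with a classical flag takes an average instead. We therefore use a code in which each message bit is the parity of a small random set of coordinates. A superposition of two basis states tests one parity, and a flagged mixture averages these tests.

One coordinate affects only a fraction $q^{-1+o(1)}$ of the tests. Squaring the trace distance squares this fraction, which leaves room for $q^{2-o(1)}$ lines.

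## 7 Discussion

In this work, we determined the optimal coreset size, up to logarithmic factors, for powers of seminorms with $1\le p\le2$ and for QNNs in compact connected groups under trace distance or infidelity. We also showed that the squared trace distance on mixed states can require polynomially more examples. When data reduction matters, this is a reason to prefer one of the other two losses.

We have not determined the exponent for squared trace distance over the whole group. Lowering the upper bound would have a consequence in coding theory. Suppose a binary code has parity-check columns $g_1,\dots,g_N\in\mathbb F_2^d$, and each coordinate $i$ lies in $t\ge3\sqrt N$ parity checks whose supports meet only in $i$. View these checks as vectors $\mathbf s\in\{0,1\}^d$, and let $\rho_i$ be the uniform flagged mixture of the states $\psi_{\mathbf s}$ from Appendix A.2.

By (9), example $i$ has loss $1$ at $\theta=\pi g_i/2$, and loss at most $1/(9N)$ at $\theta=\pi g_j/2$ for $j\ne i$. A $(1/2,1/(10N))$-coreset thus has all weights below $2/N$ and cannot omit any example. An upper bound $\widetilde O(d^{2-c})$ would force $d\ge N^{1/2+c'}$ for large $N$. To our knowledge, the best bound for such codes is $\Omega(\sqrt N)$ [22].

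Two further limitations remain. We give no efficient selection algorithm, in particular none that works from copies of unknown states. Also, $d$ can be exponential in the number of qubits, and our QNN bounds do not cover data re-uploading with scalar labels.

## A Appendix

We use the following known estimate.

**Theorem 5 (Covering and shattering [18]; see also [19, Eq. (1.4)]).** *Let $0<\gamma\le1$. If a nonempty class $\mathcal F\subseteq[0,1]^m$ does not $\gamma$-shatter any set of size greater than $v$, then it contains an $8\gamma$-net in the maximum norm of size at most $\exp(Cv\log^2(2m/\gamma))$.*

When $v=0$, any two vectors differ by less than $2\gamma$ in each coordinate, so any single element is such a net.

### A.1 Proof of Theorem 1 and Theorem 3(1)

**Lemma 1 (Halving).** *Let $m\ge2$ and $\Gamma\ge1$. Let $\mathcal F$ be a nonempty set of nonnegative vectors in the Euclidean unit ball of $\mathbb R^m$. Suppose that*

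$$
Bk^2\gamma^2\le\Gamma \tag{5}
$$

*whenever $\mathcal F$ $\gamma$-shatters each of $B$ disjoint sets of size $k$. For $0<\vartheta<1$, one can protect at most $2\vartheta m$ indices so that every set $I$ of unprotected indices satisfies*

$$
\mathbb E\sup_{b\in\mathcal F}\Big|\sum_{i\in I}\chi_ib_i^2\Big|
\le C\log^{5/2}(m)\sqrt{\frac{\Gamma}{\vartheta m}},
$$

*where the $\chi_i$ are independent uniform signs.*

*Proof.* Put $J=\lceil\log_2m\rceil$. For $1\le j\le J$, let

$$
\gamma_j=2^{-j},\qquad v_j=\Big\lfloor\frac{\Gamma J}{\vartheta m\gamma_j^2}\Big\rfloor .
$$

Protect a maximal collection of disjoint $\gamma_j$-shattered sets of size $v_j+1$. By (5), their union has at most $\Gamma/((v_j+1)\gamma_j^2)\le\vartheta m/J$ elements. Also fix $b^0\in\mathcal F$ and protect every $i$ with $(b_i^0)^2>1/(\vartheta m)$. At most $2\vartheta m$ indices are protected in total.

Restrict all vectors to $I$. By maximality, no set larger than $v_j$ is now $\gamma_j$-shattered. Theorem 5 gives an $8\gamma_j$-net of size $\exp(Cv_j\log^2m)$, which we take to be $\{b^0\}$ when $v_j=0$. Let $\pi_jb$ be a nearest net point to $b$, and let $\pi_0b=b^0$.

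With squares taken coordinatewise,

$$
\|(\pi_jb)^2-(\pi_{j-1}b)^2\|_2
\le\|\pi_jb-\pi_{j-1}b\|_\infty\,\|\pi_jb+\pi_{j-1}b\|_2\le48\gamma_j .
$$

These increments vanish if $v_j=0$. Otherwise there are at most $\exp(Cv_j\log^2m)$ of them. By the subgaussian maximal inequality, level $j$ contributes at most

$$
C\gamma_j\sqrt{v_j}\log m\le C\log(m)\sqrt{\Gamma J/(\vartheta m)}
$$

to the expected supremum.

The initial term contributes at most $\|(b^0)^2\|_2\le(\vartheta m)^{-1/2}$. The remainder is at most $\|b^2-(\pi_Jb)^2\|_1\le16/\sqrt m$. Summing over the levels proves the lemma. ∎

The next lemma verifies (5). Its proof multiplies models that encode independent messages and recovers most of the message bits from the product.

**Lemma 2 (Disjoint shattered sets).** *Let $w$ have support size $m\ge2$. For QNNs, assume $\sum_iw_i\le2$ and $s\ge\tau$, and put $\Lambda=Cd\log(2Km/\tau)$. For seminorms, put $s=1$ and $\Lambda=Cd\log(2m)$. Then $\mathcal F_s$ satisfies (5) with*

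$$
\Gamma=
\begin{cases}
C\Lambda&\text{for }T\text{ and }P^2,\\
C\Lambda^2&\text{for }T^2,\\
C\Lambda^{(p+1)/2}&\text{for }p\text{-th powers of seminorms.}
\end{cases}
$$

*Proof.* **Step 1: common notation.** Write a QNN loss as $D^p$, with $D\in\{T,P\}$, and define

$$
a_i(g)=(w_i/s)^{1/p}D(g\rho_ig^\dagger,\sigma_i),\qquad
|z|_i=(w_i/s)^{1/p}D(z\rho_iz^\dagger,\rho_i).
$$

For seminorms, take the group $\mathbb R^d$, written multiplicatively, and set $a_i=|\cdot|_i=w_i^{1/p}\nu_i$. In both cases $|\cdot|_i$ is subadditive and invariant under inversion, and

$$
|a_i(gz)-a_i(g)|\le|z|_i,\qquad |g^{-1}g'|_i\le a_i(g)+a_i(g'). \tag{6}
$$

The class $\mathcal F_s$ consists of the vectors $(a_i(g)^{p/2})_i$ with $\sum_ia_i(g)^p\le1$.

Suppose it $\gamma$-shatters disjoint sets $I_1,\dots,I_B$ of size $k$. Let $g_{b,\xi}$ be the witnessing models, for $b\in[B]$ and $\xi\in\{0,1\}^k$. Since $x\mapsto x^{2/p}$ is superadditive, these models also shatter $I_b$ through the functions $a_i$, with margin $\eta=\gamma^{2/p}$. Put

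$$
\lambda=\eta(Bk)^{1/p},\qquad\text{so that}\qquad k\lambda^p=Bk^2\gamma^2 .
$$

We may assume that this quantity is at least $1$. Then $m^{-2}\le\eta\le1$, and both $\lambda$ and $\lambda^p$ are at most $m$.

Fix one witness $g_0$. A *random step* is $u=(g_0^{-1}g_{b,\xi})^\chi$, where $b$, $\xi$ and $\chi\in\{\pm1\}$ are independent and uniform. Let $\mathbb E_i$ denote the average over $i\in\bigcup_bI_b$. By (6) and Minkowski's inequality, every step satisfies

$$
\mathbb E_i|u|_i^p\le\frac{2^p}{Bk}=(2\eta/\lambda)^p. \tag{7}
$$

**Step 2: decoding a product.** Let $1\le t\le m+1$. Suppose that, for each $j<t$, the product $z$ of $j$ independent steps satisfies

$$
\mathbb E_i\Pr\big(|z|_i\ge\eta/2\big)\le1/4. \tag{8}
$$

We claim that $tk\le16\Lambda$.

Partition the possible products of $t$ steps into at most $e^\Lambda$ cells, so that $|y^{-1}y'|_i<\eta/2$ for every $i$ whenever $y,y'$ share a cell. For QNNs this is possible by (1), because $|y^{-1}y'|_i\le(2/\tau)\|y-y'\|$. For seminorms it follows from the volume bound, applied to the ball of radius $2t$ for $(\sum_i|\cdot|_i^p)^{1/p}$ modulo its kernel.

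Draw $y=u_1\cdots u_t$, where $u_j$ is determined by $(b_j,\xi_j,\chi_j)$. Let $\hat y$ be a fixed representative of its cell. Reveal $E=(b_j,\chi_j)_{j\le t}$.

If $\chi_j=1$, then $\hat y$, $E$ and $\xi_1,\dots,\xi_{j-1}$ determine

$$
g_0(u_1\cdots u_{j-1})^{-1}\hat y=g_{b_j,\xi_j}\,z\,(y^{-1}\hat y),
\qquad z=u_{j+1}\cdots u_t .
$$

For $i\in I_{b_j}$, evaluate $a_i$ at this element and compare it with the shattering threshold. By (6), this recovers the corresponding bit of $\xi_j$ whenever $|z|_i<\eta/2$. The suffix $z$ is independent of $(b_j,\chi_j)$. Hence (8) bounds the average bit error, conditional on $\chi_j=1$, by $1/4$.

Let $H_2$ be the binary entropy in nats. Fano's inequality for each bit and the concavity of $H_2$ give

$$
I(\xi_j;\hat y\mid E,\xi_1,\dots,\xi_{j-1})\ge\frac k2\big(\log2-H_2(1/4)\big)\ge\frac k{16}.
$$

By the chain rule, $tk/16\le H(\hat y)\le\Lambda$, as claimed.

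**Step 3: two choices of $t$.** Subadditivity and (7) give $\mathbb E_i\mathbb E|z|_i\le2(t-1)\eta/\lambda$. By Markov's inequality, (8) holds for $t=1+\lfloor\lambda/16\rfloor$. Thus

$$
k\lambda\le256\Lambda. \tag{A}
$$

Suppose in addition that, for some $\kappa\ge1$ and all $i$ and $j$,

$$
\mathbb E|u_1\cdots u_j|_i^p\le\kappa j\,\mathbb E|u|_i^p. \tag{$*$}
$$

The left side of (8) is then at most $\kappa(t-1)4^p/\lambda^p$. Taking $t=1+\lfloor\lambda^p/(64\kappa)\rfloor$ yields

$$
k\lambda^p\le1024\kappa\Lambda. \tag{B}
$$

For trace distance, (A) is the required bound. For squared trace distance, use $k\lambda^2\le(k\lambda)^2$.

**Step 4: infidelity.** Hölder's inequality gives

$$
\|\sqrt\rho\sqrt\sigma\|_1^2\le\operatorname{tr}(\sqrt\rho\sqrt\sigma)\le\|\sqrt\rho\sqrt\sigma\|_1 .
$$

Consequently $P(\rho,\sigma)^2\le\|\sqrt\rho-\sqrt\sigma\|_2^2\le2P(\rho,\sigma)^2$.

The map $\mathcal A(X)=\mathbb E\,uXu^\dagger$ is a self-adjoint contraction for the Hilbert–Schmidt inner product, because $u$ and $u^{-1}$ have the same law. Since $1-x^j\le j(1-x)$ on $[-1,1]$, the product $z=u_1\cdots u_j$ satisfies

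$$
\mathbb E\|z\sqrt\rho z^\dagger-\sqrt\rho\|_2^2
=2\langle\sqrt\rho,(1-\mathcal A^j)\sqrt\rho\rangle
\le j\,\mathbb E\|u\sqrt\rho u^\dagger-\sqrt\rho\|_2^2 .
$$

Thus $(*)$ holds with $p=2$ and $\kappa=2$, and (B) is the required bound.

**Step 5: seminorms.** For $i\in I_b$ and each $\xi$, choose a linear functional $f_{i,\xi}$ with $|f_{i,\xi}|\le a_i$ and equality at $g_{b,\xi}$. Replace both $a_i$ and $|\cdot|_i$ by $\max_\xi|f_{i,\xi}|$. This preserves the shattering and only decreases the seminorms, so Steps 1–3 still apply.

Fix vectors $x_1,\dots,x_j$ and put $S=(\sum_l|x_l|_i^p)^{1/p}$. Consider the random signed sum $\sum_l\chi_lx_l$. Its $k$ terms of largest seminorm (or all terms, if $j\le k$) contribute at most $k^{1-1/p}S$, by Hölder's inequality.

Each remaining term has seminorm at most $k^{-1/p}S$, so their squared seminorms sum to at most $k^{1-2/p}S^2$. Apply the subgaussian maximal inequality to the $2^k$ functionals. The seminorm of the remaining signed sum has $L^2$ norm at most $C\sqrt k\cdot k^{1/2-1/p}S$. Since $p\le2$, we obtain $(*)$ with $\kappa=Ck^{p-1}$.

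Now (A) and (B) give

$$
k\lambda^p\le C\Lambda\min(k,\lambda)^{p-1}
\le C\Lambda(k\lambda)^{(p-1)/2}\le C\Lambda^{(p+1)/2}. \qquad ∎
$$

*Proof of Theorem 1 and Theorem 3(1).* Consider one round of Algorithm 1 with support size $m$.

For QNNs, assume inductively that $\sum_iw_i\le2$. Use the nonempty classes $\mathcal F_s$ with $s=2^j\tau$ and $0\le j\le\lceil\log_2(2/\tau)\rceil$. Add the class consisting of the single vector $\big(\sqrt{w_i/\sum_lw_l}\big)_i$, which controls the total weight. There are at most $L=C\log(2/\tau)$ classes. For seminorms, use only $\mathcal F_1$, and put $L=1$ and $\tau=0$.

Apply Lemmas 1 and 2 to each class with $\vartheta=1/(4L)$. At least $m/2$ indices remain unprotected. Summing the expectation bounds shows that one choice of signs has discrepancy at most $\alpha_m/2$ in every class, where

$$
\alpha_m=CL^{3/2}\log^{5/2}(m)\sqrt{\Gamma(m)/m}
$$

and $\Gamma(m)$ is given by Lemma 2. Negate all signs if necessary, so that at least half are negative. The new weights $w'$ have support size at most $3m/4$.

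Every QNN model has a listed level $s$ with $R_w\le s\le2(R_w+\tau)$. For seminorms, use homogeneity. In either case,

$$
|R_{w'}-R_w|\le\alpha_m(R_w+\tau).
$$

For QNNs, the total weight also changes by a factor in $[1-\alpha_m,1+\alpha_m]$.

The function $m^{1/4}\alpha_m$ decreases once $m$ exceeds an absolute constant. Since the support sizes decrease geometrically, the errors of all rounds with $m>m_*$ sum to at most $C\alpha_{m_*}$. This is at most $\epsilon/2$ for some $m_*=\widetilde O(d^a/\epsilon^2)$, where $a\in\{1,2,(p+1)/2\}$ is the exponent in Lemma 2.

The accumulated factors then lie in $[1-\epsilon/2,e^{\epsilon/2}]\subseteq[1-\epsilon,1+\epsilon]$. This maintains the bound on the total weight and gives $|R_w-R_e|\le\epsilon(R_e+\tau)$ at termination. ∎

### A.2 Proof of Theorem 2 and Theorem 3(2)

All lower bounds use one construction. Fix a message length $k$, a gap $\Delta\in(0,1]$, and $0<\epsilon\le\Delta/12$. Let $h=2^\mu$ be the largest power of two not exceeding $(\Delta/(12\epsilon))^2$. Then $\mu+1\le2\log_2(1/\epsilon)$. Assume that $t=\lfloor k/(\mu+1)\rfloor\ge1$.

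Split the first $t(\mu+1)$ bits of $\xi\in\mathbb F_2^k$ into pairs $(\xi_a,\xi'_a)\in\mathbb F_2^\mu\times\mathbb F_2$. Define

$$
\beta_{a,j}(\xi)=\langle j,\xi_a\rangle+\xi'_a\in\mathbb F_2,
\qquad a\in[t],\quad j\in\mathbb F_2^\mu .
$$

**Lemma 3 (Instances sharing coordinates).** *Let $W_1,\dots,W_B\subseteq[d]$ be ordered sets of size $q$, any two of which meet in at most one point. Suppose that an encoding $\mathbf c:\mathbb F_2^k\to\{\pm1\}^q$ and nonnegative functions $\varphi_{a,j}$ on $\{0,\pm1\}^q$ satisfy:*

- *$\varphi_{a,j}(\mathbf c(\xi))=A_{\beta_{a,j}(\xi)}$, where $A_0,A_1\in[0,1]$ and $|A_1-A_0|\ge\Delta$;*
- *$\varphi_{a,j}(0)=0$ and $\varphi_{a,j}(e_u)=\varphi_{a,j}(-e_u)\le1/B$ for every coordinate $u$.*

*Consider the $N=Bth$ losses $x\mapsto\varphi_{a,j}(x|_{W_b})$ on $\{0,\pm1\}^d$. For $\tau\le1/B$, every $(\epsilon,\tau)$-coreset has size at least*

$$
\frac N2\ge\frac{cBk\Delta^2}{\epsilon^2\log(1/\epsilon)} .
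$$

*Proof.* Put $M=th$ and fix $b$. Let $x_\xi$ equal $\mathbf c(\xi)$ on $W_b$ and zero elsewhere. Each loss belonging to another set takes a value at $x_\xi$ that is at most $1/B$ and does not depend on $\xi$. Hence $NR_e(x_\xi)\le2M$, and

$$
N|R_w(x_\xi)-R_e(x_\xi)|\le3\epsilon M .
$$

Write $\omega_{a,j}=Nw_{b,a,j}-1$. Compare $\xi$ with the message obtained by flipping every $\xi'_a$. The other sets cancel, leaving

$$
\Delta\Big|\sum_{a,j}\omega_{a,j}(-1)^{\beta_{a,j}(\xi)}\Big|\le6\epsilon M .
$$

By Parseval's identity, for each $a$ we can choose $(\xi_a,\xi'_a)$ so that the sum over $j$ is at least $\|\omega_{a,\cdot}\|_2$. If $z_a$ of the $h$ weights in this group vanish, then $\|\omega_{a,\cdot}\|_2\ge\sqrt{z_a}\ge z_a/\sqrt h$. Therefore

$$
\sum_az_a\le6\epsilon M\sqrt h/\Delta\le M/2 .
$$

At least half of the examples are kept for every $b$. The stated bound follows from $h\ge\Delta^2/(288\epsilon^2)$ and $t\ge k/(2(\mu+1))$. ∎

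If $q$ is a power of two and $q^2\le d$, the lines of $\mathbb F_q^2$ provide the sets $W_b$ for any $B\le q^2$.

*Proof of Theorem 3(2).* Let $q$ be the largest power of two with $q^2\le d$, and put $k=\lfloor q/16\rfloor$. Two independent uniform vectors in $\{\pm1\}^q$ have inner product exceeding $q/2$ in absolute value with probability at most $2e^{-q/8}$. A union bound gives an encoding with $|\langle\mathbf c(\xi),\mathbf c(\tilde\xi)\rangle|\le q/2$ for all distinct messages.

Take $\Delta=1/2$. The assumed range of $\epsilon$ ensures $t\ge1$. Define norms on $\mathbb R^q$ by

$$
\nu_{a,j}(x)=\max\Big\{\tfrac12\|x\|_1,\ \max_{\xi:\,\beta_{a,j}(\xi)=1}|\langle\mathbf c(\xi),x\rangle|\Big\}.
$$

On $\mathbf c(\xi)$, this norm equals $q$ if $\beta_{a,j}(\xi)=1$, and $q/2$ otherwise. On $\pm e_u$ it equals $1$.

Lemma 3 applies to $\varphi_{a,j}=(\nu_{a,j}/q)^p$, with $A_1=1$, $A_0=2^{-p}$ and $B=\lfloor q^p\rfloor$. It gives the lower bound $cq^{p+1}/(\epsilon^2\log(1/\epsilon))$. Section 3.3 transfers both parts of Theorem 3 to kernel regression. ∎

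For the quantum instances, let $\mathbf s\in\{0,\pm1\}^d$ be nonzero. Let $\mathbf s^+$ and $\mathbf s^-$ be the indicator strings of its positive and negative entries. Set

$$
|\psi_{\mathbf s}\rangle=\frac{|\mathbf s^+\rangle+|\mathbf s^-\rangle}{\sqrt2},
\qquad |\psi_0\rangle=|0\cdots0\rangle .
$$

The rotation layer changes the relative phase by $2\langle\mathbf s,\theta\rangle$. If $\mathbf s$ is determined by a random seed $y$, form the *flagged mixture*

$$
\rho=\mathbb E_y\,|y\rangle\langle y|\otimes|\psi_{\mathbf s(y)}\rangle\langle\psi_{\mathbf s(y)}| .
$$

The layer acts trivially on the flag. Since the trace norm is additive over diagonal blocks,

$$
T\big(V(\theta)\rho V(\theta)^\dagger,\rho\big)=\mathbb E_y\,|\sin\langle\mathbf s(y),\theta\rangle| . \tag{9}
$$

For every set $Q$ of even size, fix a vector $\mathbf s_Q\in\{0,\pm1\}^d$ with support $Q$ and coordinate sum zero. If $x_u=(-1)^{z_u}$ on $Q$, with $z_u\in\{0,1\}$, then

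$$
\Big|\sin\Big(\frac\pi4\langle\mathbf s_Q,x\rangle\Big)\Big|=\Big(\sum_{u\in Q}z_u\Big)\bmod2 . \tag{10}
$$

*Proof of Theorem 2(1).* Take $B=1$, $q=d$, $k=d-1$ and $\Delta=1$. Encode a message by appending a zero and converting the bits to signs. Let $Q_{a,j}$ consist of the positions occurring in $\beta_{a,j}$, together with the last position if this is needed to make its size even.

Use the pure states $\psi_{\mathbf s_{Q_{a,j}}}$ and the models $\theta=\pi x/4$. By (10), all three losses equal $\beta_{a,j}(\xi)$ on a codeword. They vanish at zero, are even in $x$, and are at most $1$. Lemma 3 applies. ∎

For mixed states we need the following form of Reed–Muller decoding.

**Lemma 4 (Local decoding).** *Fix an integer $r\ge2$. For every sufficiently large power of two $f$, there is a binary code of length $q=2f^r$ with $k\ge c_rq$ message bits and the following property. A uniform seed $y\in\mathbb F_f^r\setminus\{0\}$ determines a set $Q_l(y)$ of exactly $f$ positions for each message bit $l$. The parity of every codeword on $Q_l(y)$ equals its $l$-th message bit, and $\Pr_y(u\in Q_l(y))\le2f/q$ for every position $u$.*

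*Proof.* Choose $S\subseteq\mathbb F_f$ of size $\lfloor f/r\rfloor$ and index the message bits by $l\in S^r$. Interpolate them by a polynomial $\Phi$ of degree less than $|S|$ in each variable. Its total degree is at most $f-2$. Since $\sum_{a\in\mathbb F_f}a^j=0$ for $0\le j\le f-2$,

$$
\Phi(l)=\sum_{a\ne0}\Phi(l+ay).
$$

Choose an $\mathbb F_2$-linear map $\pi:\mathbb F_f\to\mathbb F_2$ with $\pi(1)=1$. The codeword consists of the bits $\pi(\Phi(z))$ for $z\in\mathbb F_f^r$, followed by zeros indexed by a second copy of $\mathbb F_f^r$.

Let $Q_l(y)$ consist of the points $l+ay$ with $a\ne0$ in the first copy, together with $y$ in the second. Its parity is the message bit. Each position is included with probability at most $(f-1)/(f^r-1)\le2f/q$. ∎

*Proof of Theorem 2(2).* Fix an integer $r>\max(2,2/\zeta)$. Let $f$ be the largest power of two for which $q=2f^r$ satisfies $q^2\le d$. Then $q\ge2^{-r}\sqrt d$ and $f^2\le d^{1/r}$. Use the code of Lemma 4, converted to signs, and take $\Delta=1$.

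Each $\beta_{a,j}$ is a parity of at most $\mu+1$ message bits. Let $Q_{a,j}(y)$ be the symmetric difference of their decoding sets. It has even size, its parity is $\beta_{a,j}$, and it contains any given position with probability at most $2f(\mu+1)/q$. Put

$$
\varphi_{a,j}(x)=\Big(\mathbb E_y\Big|\sin\Big(\frac\pi4\langle\mathbf s_{Q_{a,j}(y)},x\rangle\Big)\Big|\Big)^2,
\qquad
B=\Big\lfloor\Big(\frac q{2f(\mu+1)}\Big)^2\Big\rfloor .
$$

For large $d$ we have $1\le B\le q^2$ and $t\ge1$. By (10), $\varphi_{a,j}(\mathbf c(\xi))=\beta_{a,j}(\xi)$. Also $\varphi_{a,j}(0)=0$ and $\varphi_{a,j}(e_u)=\varphi_{a,j}(-e_u)\le1/B$.

Place the corresponding flagged mixtures on the qubits of each of $B$ lines. The flag needs $O(\log d)$ qubits. By (9), the squared trace distances at $\theta=\pi x/4$ are exactly the losses in Lemma 3. Since $\tau\le1/d\le1/B$, every coreset has size at least

$$
\frac{c_r\,q^3}{f^2\epsilon^2\log^3(1/\epsilon)}
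\ge\frac{c_r\,d^{3/2-1/r}}{\epsilon^2\log^3d}
\ge\frac{d^{3/2-\zeta}}{\epsilon^2}
$$

for sufficiently large $d$. ∎

### A.3 Proof of Theorem 4

*Upper bound.* Define seminorms on $\mathfrak g$ by $\nu_i(H)=\frac12\|[H,\rho_i]\|_1$. We have

$$
e^{-iH}\rho_ie^{iH}-\rho_i=-i\int_0^1e^{-isH}[H,\rho_i]e^{isH}\,ds,
$$

and $\|e^{-isH}Ye^{isH}-Y\|_1\le2s\|H\|\|Y\|_1$ for every matrix $Y$. The trace distance of example $i$ at $Ue^{-iH}$ therefore lies between $(1-\|H\|)\nu_i(H)$ and $(1+\|H\|)\nu_i(H)$.

Apply Theorem 3(1) to the $\nu_i$, with $p=2$ and error $\epsilon/4$. For $\|H\|\le\epsilon/20$,

$$
\Big(1-\frac\epsilon4\Big)\Big(\frac{1-\epsilon/20}{1+\epsilon/20}\Big)^2R_e
\le R_w\le
\Big(1+\frac\epsilon4\Big)\Big(\frac{1+\epsilon/20}{1-\epsilon/20}\Big)^2R_e .
$$

Both factors lie in $[1-\epsilon,1+\epsilon]$.

*Lower bound.* Take $r$, $f$, $q$ and the code from the proof of Theorem 2(2). Set $\epsilon=d^{-\zeta}$ and $\Delta=12\epsilon$. Then $h=1$, and the functions $\beta_{a,j}$ are the individual message bits.

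For bit $l$, draw the seed $y$. Then draw $\mathbf s$ uniformly among the sign vectors supported on $Q_l(y)$ whose nonzero entries have product $1$. Define

$$
\varphi_l(x)=f^{-2}\big(\mathbb E|\langle\mathbf s,x\rangle|\big)^2 .
$$

Then $\varphi_l(0)=0$ and $\varphi_l(e_u)=\varphi_l(-e_u)\le4/q^2$, so we may take $B=q^2/4$.

For independent uniform signs $z_1,\dots,z_f$, put

$$
m_0=\mathbb E\Big|\sum_uz_u\Big|,\qquad
m_1=\mathbb E\Big[\Big|\sum_uz_u\Big|\prod_uz_u\Big].
$$

On a codeword whose $l$-th message bit is $\beta$, the function $\varphi_l$ equals $A_\beta=(m_0+(-1)^\beta m_1)^2/f^2\in[0,1]$.

The second forward difference of $j\mapsto|f-2j|$ equals $4$ at $j=f/2-1$ and vanishes elsewhere. Consequently,

$$
|m_1|=2^{-f}\Big|\sum_j(-1)^j\binom fj|f-2j|\Big|
=2^{2-f}\binom{f-2}{f/2-1}\ge\frac1f .
$$

Since $m_0\ge|m_1|$, we obtain $|A_1-A_0|\ge4/f^4\ge4d^{-2/r}\ge\Delta$ for large $d$. By Lemma 3, every $\epsilon$-coreset for these losses has size at least $Bk/2\ge c_\zeta d^{3/2}$.

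Finally, form the flagged mixtures with seed $(y,\mathbf s)$ on each line. They use $d+f+O(\log d)\le2d$ qubits. By (9), their squared trace distances at $\theta=\eta x$, divided by $\eta^2f^2$, converge to the losses above as $\eta\to0$. An $\epsilon$-coreset over any neighborhood of the identity is therefore an $\epsilon$-coreset for those losses. ∎

### A.4 Proof of Corollary 1

Take a $1/N$-net of $G$ of size at most $(3KN)^d$. For a fixed $V$, the multiplicative Chernoff bound gives $\Pr(R_e(V)<R(V)/2)\le e^{-NR(V)/8}$. Take a union bound over the net, and use that the losses are $2$-Lipschitz in $V$. With probability at least $1-\delta$,

$$
R(V)\le2R_e(V)+C\,\frac{d\log(3KN)+\log(1/\delta)}N\qquad\text{for all }V\in G .
$$

The coreset property gives $R_e\le2R_w+1/N$, which proves the first statement.

For the second, let the $u$-th special input be $|+\rangle$ on qubit $u$ and $|0\rangle$ elsewhere. Give each special input probability $1/(2k)$, and give the remaining probability to $|0\cdots0\rangle$. Label the inputs by $\prod_uZ_u^{b_u}$, with independent uniform bits $b_u$. This target belongs to the rotation layer up to a global phase.

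A uniformly random subset of $k$ examples is itself an i.i.d. sample. It misses the $u$-th special input with probability at least $1/2$, in which case it is independent of $b_u$. The two possible labels of that input are orthogonal, so any prediction has average loss at least $1/2$ on it. The expected risk, averaged over $b$, is therefore at least

$$
d\cdot\frac1{2k}\cdot\frac12\cdot\frac12=\frac d{8k}.
$$

Some fixed $b$ forces at least this risk. ∎
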